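# Counterfactual Identification from Long Paths in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval counterfactual MDPs bound what a policy would have earned along an observed path, over all causal models compatible with a Markov decision process (MDP). These bounds are tight if the causal model may change at every step, and they can stay trivial however long the path is. We suppose that one causal model governs all steps, and ask how long the path must be before the choice of that model stops mattering. Let $m$ be the size of the transition table. For policies whose value functions have bounded span, we prove that $O(m\log^3 m)$ steps identify the counterfactual return per step to any fixed accuracy, and that $\Omega(m)$ steps can be necessary. The remaining ambiguity can decay polynomially more slowly than the central-limit rate. Certifying identification on a given path is harder. We give a one-pass certificate that succeeds on typical paths of quasi-polynomial length. If learning parity with noise is subexponentially hard, no polynomial-time method succeeds on all MDPs at polynomial length.

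## 1 Introduction

Markov decision processes (MDPs) describe an agent that acts repeatedly in a random environment. After a path has been observed, counterfactual inference asks what another policy would have earned under the same circumstances. The answer is used to evaluate policies [3] and to explain poor outcomes [4].

That answer depends on a structural causal model (SCM), which the transition probabilities do not determine. Lally, Kazemi and Paoletti [1] therefore bound every counterfactual transition probability over all compatible SCMs. They collect the bounds in an *interval counterfactual MDP* (ICFMDP) and solve it by robust value iteration.

Their bounds on the return are attained by choosing an SCM separately for each time step. But the MDP has the same transition probabilities at every step, and it is natural to suppose that the same mechanism produces them [6]. A single mechanism cannot be unfavourable after every observation, because its counterfactual probabilities average to the nominal ones. This suggests our question:

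> *How long must an observed path be before all time-invariant causal models agree on the counterfactual return, and when can their agreement be verified?*

**Contributions.** Let $m$ be the number of state-action pairs times the largest number of successors of a pair, and let $T$ be the path length.

1. The models come to agree at $T=\widetilde\Theta(m)$ in the worst case (Theorems 4.1 and 4.2). This is linear in $m$, although the table of counterfactual probabilities has up to $m^2$ entries.
2. Beyond that length, the ambiguity per step is $\widetilde O((m/T)^{1/4})$. It can be as large as $\Omega((m/T)^{2/5})$, so the natural guess $(m/T)^{1/2}$ is false (Theorem 4.3).
3. On typical paths of quasi-polynomial length, agreement can be certified in polynomial time (Theorem 5.1). Under a standard cryptographic assumption, polynomial length is not enough (Theorem 5.2).

## 2 Background

We first fix notation and review related work.

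**Markov Decision Processes.** Let $\mathcal M=(\mathcal S,\mathcal A,P,P_I,R)$ be a finite MDP with $n=|\mathcal S|\ge2$. Suppose each state-action pair has at most $b\ge2$ successors. The *size* of $\mathcal M$ is $m=bn|\mathcal A|$.

A path is $\tau=(s_0,a_0,\dots,s_T)$, with transitions $e_t=(s_t,a_t,s_{t+1})$ of positive probability. It is generated by a *behavioural policy*, which may be randomised and may depend on the observed history. As in [1], $P$ is known and there is no confounding.

The *target policy* is a sequence of maps $\pi_t:\mathcal S\to\mathcal A$ fixed in advance. Let $v_t(x)$ be its expected reward over times $t,\dots,T-1$, starting from state $x$. Its *interventional return* is $V=v_0(s_0)$. We write
$$\operatorname{sp}(f)=\max f-\min f,\qquad H=\max_t\operatorname{sp}(v_t).$$
If $\pi$ is stationary and its chain has one recurrent class, then $H$ is bounded independently of $T$.

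**Counterfactual Inference in MDPs.** We use canonical SCMs [5, 1]. Let $\mathcal U$ be the set of maps $u$ that assign to each state-action pair one of its successors, so $|\mathcal U|\le b^{n|\mathcal A|}$. A distribution $\theta$ on $\mathcal U$ is *compatible* if $u(s,a)$ has law $P(\cdot\mid s,a)$ for all $(s,a)$. Let $\Theta$ be the set of compatible distributions.

After observing $e=(s,a,s')$, the counterfactual transition probabilities are
$$\widetilde P_\theta(y\mid x,\tilde a;e)=\theta\big(u(x,\tilde a)=y\ \big|\ u(s,a)=s'\big).$$
By the law of total probability,
$$\sum_{s'}P(s'\mid s,a)\,\widetilde P_\theta(y\mid x,\tilde a;s,a,s')=P(y\mid x,\tilde a).\tag{1}$$
This is the familiar fact that counterfactuals average to interventions [9].

**Partial Counterfactual Inference.** Table 1 summarises the closest work. Haugh and Singal [6] impose time invariance and compute bounds by polynomial optimisation. In [7] they study the dishonest casino, a hidden Markov model in which their query is linear in the causal model. They show that its time average is identified as $T\to\infty$, so the qualitative phenomenon is theirs in that setting. In an MDP, each counterfactual outcome feeds into the next step, and the return is a polynomial in $\theta$ whose degree grows with $T$.

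Kazemi et al. [8] observe that under the Gumbel-max SCM, a path can lose its influence on the counterfactual world. Our results also cover models in which it never does. A recent extension of [1] treats uncertain transition probabilities and again optimises step by step [2].

| Work | Causal models | Result |
|---|---|---|
| [1, 2] | chosen anew at each step | closed-form transition bounds |
| [6] | time-invariant | numerical bounds |
| [7] | time-invariant | identification in the limit, for the dishonest casino |
| This paper | time-invariant | identification and certification lengths, for finite MDPs |

*Table 1: Work on counterfactual bounds in dynamic models.*

## 3 Partial Counterfactual Inference via Time-Invariant SCMs

In a *time-invariant* SCM, the maps used at different steps are independent draws from one $\theta\in\Theta$. Given $\tau$, the law $\mu_t$ of the counterfactual state satisfies
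$$\mu_0=\delta_{s_0},\qquad \mu_{t+1}(y)=\sum_x\mu_t(x)\,\widetilde P_\theta(y\mid x,\pi_t(x);e_t).$$

**Definition 3.1 (Identified set).** The *counterfactual return* is
$$V_\theta(\tau)=\sum_{t<T}\sum_x\mu_t(x)R(x,\pi_t(x)).$$
The *identified set* is $\{V_\theta(\tau):\theta\in\Theta\}$, and its width is $W(\tau)=\max_\theta V_\theta(\tau)-\min_\theta V_\theta(\tau)$.

The pessimistic and optimistic values of the assumption-free ICFMDP enclose this set. They can be uninformative at every length.

**Example 3.2.** Take even $b,K\ge2$ and any $k\ge1$. There are $K$ layers of $b$ states, written $(i,j,\xi)\in\mathbb Z_K\times[b/2]\times\{\pm1\}$. There are two further states, $\oplus$ and $\ominus$.

- Each of $k$ ordinary actions moves from layer $i$ to a uniform state of layer $i+1$. From $\oplus$ and $\ominus$, it acts as from layer $0$.
- One further action $\star$ moves from any state to $\oplus$ or $\ominus$, each with probability $1/2$.
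- The reward is $1$ at $\oplus$ and $0$ elsewhere.

The path starts uniformly in layer $0$ and uses uniformly random ordinary actions. The target policy always plays $\star$, so $H=1$.

Every observed transition has probability $1/b\le1/2$, and the support of $\star$ is disjoint from that of the observed pair. By [1, Theorem 4.2], the counterfactual probability of $\oplus$ then has bounds $[0,1]$. This holds even under the stability and monotonicity assumptions of [1]. The ICFMDP therefore gives the interval $[0,T-1]$ on every path.

## 4 Deriving the Critical Horizon

**Theorem 4.1.** *Take any finite MDP, behavioural policy and target policy. Let $\delta\in(0,1)$ and $\Lambda=\ln(3mT/\delta)$. Each of the following holds with probability at least $1-\delta$:*
$$\sup_{\theta\in\Theta}|V_\theta(\tau)-V|\le 6H\,m^{1/4}(T\Lambda)^{3/4},\tag{2}$$
$$\sup_{\theta\in\Theta}|V_\theta(\tau)-V|\le 2H\,m\sqrt{T\Lambda}.\tag{3}$$

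**Theorem 4.2.** *In Example 3.2, for all $b,K,k$ and all $T\ge2$,*
$$\mathbb E\,W(\tau)\ge\tfrac1{20}\min\{T,\sqrt{mT}\}.$$

Define the *critical horizon* $T^*_\varepsilon(m)$ as the least length from which $\mathbb E\,W\le\varepsilon HT$ holds for all MDPs of size at most $m$ and all policies. We always have $W\le2HT$, so the two theorems give, for fixed $\varepsilon<1/20$,
$$\Omega(m)\ \le\ T^*_\varepsilon(m)\ \le\ O(m\log^3m).$$
In Example 3.2, the true width is $O(\sqrt{T\log T})$ with high probability, while the ICFMDP interval has width $T-1$.

Theorem 4.2 suggests that the worst-case width is $\sqrt{mT}$ up to logarithms. This is not so.

**Theorem 4.3.** *There is a constant $c>0$ with the following property. For infinitely many $T$, there are an MDP and policies with $b=2$, $H=1$ and $m=\Theta(T^{3/8})$ for which*
$$\mathbb E\,W(\tau)\ge c\,T(m/T)^{2/5}.$$

**Proof Sketch.** Full proofs are in Appendix A. For one fixed $\theta$, equation (1) makes $V_\theta-V$ a sum of martingale differences. The difficulty is that the supremum chooses $\theta$ after seeing the path. Discretising the $m^2$ counterfactual probabilities gives (3), which says nothing until $T$ exceeds $m^2$. We prove (2) in two steps.

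1. **Sparsifying the model.** We replace $\theta$ by a short list of maps sampled from it. Successive steps read disjoint parts of the list and perform rejection sampling. This simulates the counterfactual process almost exactly.
2. **Resetting the simulation.** When the list runs out, we record a fresh sample of the counterfactual state and return to the start of the list. The fresh sample is independent of the list, so the list can be reused. This removes any need for the counterfactual process to mix.

Every $V_\theta-V$ is thus close to an average of martingale sums with short descriptions, and a union bound applies.

For Theorem 4.3, the model stores many signs as weak correlations between pairs of actions. The two policies amplify these correlations through the disagreements between the factual and counterfactual worlds.

**Relation to Existing Work.** Approximating a mixture by a sample of its components is Maurey's method [10]. Here the mixture is used $T$ times in a process with unbounded memory, which is why resets are needed. The amplification iterates a map near an unstable fixed point, as in Valiant's construction of majority formulas [11].

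**Role of the Assumptions.** Theorem 4.1 holds for every subclass of $\Theta$, including those defined by counterfactual stability and monotonicity. Theorems 4.2 and 4.3 concern the full class. Appendix A.2 also gives the lower bound $\Omega(\min\{T,\sqrt{nT}\})$ under both assumptions, which has the same order when $b$ and $|\mathcal A|$ are bounded.

The factor $H$ matters. If one early transition can decide between absorbing states with different rewards, then $H$ is of order $T$, and the return per step need not become identified.

## 5 Certified Counterfactual Bounds

Theorem 4.1 concerns typical paths. A path is often chosen for analysis because it is unusual, so we also want bounds that are valid on every path.

Call a procedure *sound* if, for every input $(\mathcal M,\pi,\tau)$, it returns an interval containing the identified set. Evaluating $\pi$ on the assumption-free ICFMDP is one such procedure. We give another, whose interval is short on long typical paths.

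Let $\pi$ be stationary. Suppose $\bar r\in\mathbb R$ and $h:\mathcal S\to\mathbb R$ solve
$$\bar r+h(x)=R(x,\pi(x))+\sum_yP(y\mid x,\pi(x))h(y).\tag{4}$$
A solution exists whenever the chain of $\pi$ has one recurrent class.

For $1\le L\le T$, cut $\tau$ into $J=\lfloor T/L\rfloor$ blocks of $L$ transitions. Let $\omega$ be a block prefix ending in a state-action pair, and let $P(\cdot\mid\omega)$ be the transition law of that pair. Let $N(\omega)$ count the blocks that begin with $\omega$, and let $N(\omega,s')$ count those that continue to $s'$. The statistic
$$\Delta_L(\tau)=\frac1J\sum_{\omega,s'}N(\omega,s')\ln\frac{N(\omega,s')}{N(\omega)P(s'\mid\omega)}$$
can be computed from counts gathered in one pass over the path.

**Theorem 5.1.** *For every path and every $L$,*
$$\sup_{\theta\in\Theta}|V_\theta(\tau)-V|\le\operatorname{sp}(h)\left(T\sqrt{\frac{\Delta_L(\tau)+\ln 2n}{2L}}+L\right).\tag{5}$$
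*Let $\varepsilon\in(0,1)$ and $L=\lceil2\varepsilon^{-2}\ln(2en)\rceil$. There is an absolute constant $C$ such that, if $T\ge(b|\mathcal A|)^{C\varepsilon^{-2}\ln n}$, the right side of (5) is at most $\varepsilon\operatorname{sp}(h)T$ with probability at least $1-1/T$.*

For fixed $\varepsilon$, this length is polynomial in $n$ when $b$ and $|\mathcal A|$ are bounded. For dense MDPs with two actions it is $\exp(O(\ln^2n))$, far above the critical horizon. The next theorem indicates that such a gap is unavoidable.

The problem $\mathrm{LPN}(d,\eta)$, *learning parity with noise*, asks us to distinguish uniformly random pairs from independent samples $(C,\langle z,C\rangle+\nu)$. Here $z\in\mathbb F_2^d$ is a uniform secret, $C$ is uniform, and $\nu$ is Bernoulli$(\eta)$.

**Theorem 5.2.** *For each $\ell\ge2$ there is an MDP $\mathcal M_\ell$ with $2^{\Theta(\ell)}$ states, two actions and rewards in $\{0,1\}$, together with stationary policies satisfying $H=\operatorname{sp}(h)=1$, for which the following holds.*

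*Let $\varepsilon\in(0,1)$ and $T\ge8\ell/\varepsilon$. Suppose a sound procedure runs in time $t_0$ on paths of length $T$. Suppose also that, with probability at least $2/3$ over the path, its interval has width at most $(1-\varepsilon)T$. Then $\mathrm{LPN}(\ell^2,\varepsilon/12)$ can be solved with advantage $1/(3\ell)$ in time $t_0+\operatorname{poly}(T,2^\ell)$.*

*This remains true if soundness is required only for models that satisfy counterfactual stability and monotonicity at the observed transitions.*

A standard assumption is that constant-noise LPN needs time $2^{\omega(\sqrt d)}$ [16]. Under it, no polynomial-time sound procedure can improve on the trivial width $T$ by a constant factor for these MDPs, at any polynomial length. The true width is nevertheless $o(T)$ once $T\gg m\log^3m$.

The best known LPN algorithms take time $2^{O(d/\log d)}$ [15]. If time $2^{d^{1-o(1)}}$ is necessary, polynomial-time certification requires $T\ge\exp((\ln n)^{2-o(1)})$. The exponent $2$ from Theorem 5.1 is then optimal.

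**Proof Sketch.** For Theorem 5.1, we allow the worst counterfactual state at the start of each block. This costs $\ln 2n$ nats per block, and $\Delta_L$ pays for any departure of the blocks from $P$. For Theorem 5.2, we write LPN samples into the path. If they have a secret, some compatible SCM computes the parities and turns them into rewards.

**Relation to Existing Work.** The counterfactual world acts as a probabilistic finite-state gambler that bets on the observed path. Such gamblers cannot win on normal sequences [14]. The block argument adapts the comparison of finite-state and Markov predictors by Feder, Merhav and Gutman [12].

Sharan et al. [13] prove an analogous gap between statistical and computational sample sizes for predicting hidden Markov models. Their reductions use constraint satisfaction problems and noisy parities. In our setting the transition law is public, so the secret must be hidden in the causal model while $P$ is preserved exactly.

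## 6 Robust Counterfactual Policies

Apply Theorem 4.1 to a policy that is optimal for the nominal MDP, with value $V^*$. With probability at least $1-\delta$, it earns at least
$$V^*-6Hm^{1/4}(T\Lambda)^{3/4}$$
under every time-invariant model, although it ignores the observation.

The robust policy of the ICFMDP can do much worse. In Example 3.2, give every layer state a small reward $r_0\in(0,1/2)$. Pessimistic value iteration assumes that $\star$ leads to $\ominus$. Its policy therefore stays in the layers and earns exactly $r_0T$ under every model. By (3), with high probability, always playing $\star$ earns at least $T/2-O(\sqrt{T\log T})$ under every time-invariant model.

On long paths, the ICFMDP policy is thus beaten under *all* time-invariant models, by a factor approaching $1/(2r_0)$. Theorem 5.1 certifies this from the observed path.

## 7 Conclusion

When one causal model governs all steps and value functions have bounded span, the counterfactual return per step is identified after a number of steps nearly linear in the size of the MDP. Efficient certification is possible at quasi-polynomial length. Assuming subexponential hardness of LPN, it is not possible in general at polynomial length.

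**Future Work.** We have not determined the exact rate beyond the critical horizon: the best exponent of $m/T$ lies in $[1/4,2/5]$. A factor $\log^3m$ also remains in the horizon itself. Finally, time-dependent policies chosen after seeing the path can exploit its lucky transitions, and their optimal robust value under time invariance remains open.

## A Proofs

**Shorthand Notation.** Let $\mathcal F_t$ be generated by $(s_0,a_0,\dots,s_t,a_t)$, and put $P_t(x,y)=P(y\mid x,\pi_t(x))$. For $f:\mathcal S\to\mathbb R$, write $\mu f=\sum_x\mu(x)f(x)$ and
$$X_t^\theta(f)=\mu_{t+1}f-\mu_tP_tf.$$
Three elementary lemmas are collected in A.6. Other symbols introduced below are local to their subsection.

### A.1 Proof of Theorem 4.1

We first prove (2). Since $m\ge4$, we have $\Lambda>2$. Put $G=\sqrt{mT\Lambda^3}$, so that the claimed bound is $6H\sqrt{TG}$.

Lemma A.1 gives $|V_\theta-V|\le HT$. We may therefore assume $H>0$ and $T>m\Lambda^3$, in which case $m\Lambda^3<G<T$. Set
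$$L=\Big\lceil\sqrt{T/(m\Lambda)}\Big\rceil,\qquad N=\lceil3\Lambda bL\rceil,\qquad J_0=\lfloor2T/L+\Lambda\rfloor.$$
These satisfy
$$m\Lambda^2L\le2G,\qquad T\Lambda/L\le G,\qquad N\le4\Lambda bL.\tag{6}$$

**Step 1: a schedule that depends only on the path.** Give each transition the length
$$\operatorname{len}(s,a,s')=\lceil2\Lambda/P(s'\mid s,a)\rceil.$$
Start a pointer at $c_0=0$. At time $t$, say that a successor $s'$ *fits* if $c_t+\operatorname{len}(s_t,a_t,s')\le N$. If $s_{t+1}$ fits, set $c_{t+1}=c_t+\operatorname{len}(e_t)$. Otherwise call $t$ a *reset* and set $c_{t+1}=0$.

Let $J$ be the number of resets, and let $\rho_t=\Pr(t\text{ is a reset}\mid\mathcal F_t)$.

Each reset ends a stretch of steps whose lengths sum to more than $N$. Hence $J\le\sum_tY_t$, where $Y_t=\min\{1,\operatorname{len}(e_t)/N\}$. Moreover,
$$\mathbb E[Y_t\mid\mathcal F_t]\le(2\Lambda b+1)/N\le1/L.$$
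Since $e^y\le1+2y$ on $[0,1]$, it follows that $\mathbb Ee^J\le e^{2T/L}$.

We also have $1-(1-e^{-1})\rho_t\le e^{-\rho_t/2}$, which gives $\mathbb E\exp(\frac12\sum_t\rho_t-J)\le1$. By Markov's inequality, with probability at least $1-2e^{-\Lambda}$,
$$J\le J_0,\qquad\sum_t\rho_t\le2(J+\Lambda)\le4T/L+4\Lambda.\tag{7}$$

**Step 2: a finite family of martingales.** A *description* consists of maps $u_1,\dots,u_N\in\mathcal U$ and states $z_1,\dots,z_{J_0}$. For $i>J_0$, let $z_i$ be one fixed state.

A description defines simulated states by $y_0=s_0$ and $y_{t+1}=\phi_t(s_{t+1})$. The function $\phi_t$ is defined on the successors $s'$ of $(s_t,a_t)$ as follows.

- If $s'$ fits, search the maps $u_i$ with $c_t<i\le c_t+\operatorname{len}(s_t,a_t,s')$. Take the first with $u_i(s_t,a_t)=s'$, and put $\phi_t(s')=u_i(y_t,\pi_t(y_t))$. If the search fails, put $\phi_t(s')=y_t$.
- If $s'$ does not fit, put $\phi_t(s')=z_{i+1}$, where $i$ is the number of resets before $t$.

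Define
$$M=\sum_{t<T}\Big[v_{t+1}(y_{t+1})-\sum_{s'}P(s'\mid s_t,a_t)\,v_{t+1}(\phi_t(s'))\Big].$$
For a fixed description, $\phi_t$ is $\mathcal F_t$-measurable. Thus $M$ is a sum of martingale differences with conditional range at most $H$.

By (6), the logarithm of the number of descriptions is at most
$$Nn|\mathcal A|\ln b+J_0\ln n\le4m\Lambda^2L+2T\Lambda/L+\Lambda^2\le11G.$$
Apply Lemma A.2 and a union bound. Except with probability $2e^{-G}\le e^{-\Lambda}$,
$$|M|\le H\sqrt{6TG}\quad\text{for every description.}\tag{8}$$

**Step 3: every model is an average of descriptions.** With probability at least $1-3e^{-\Lambda}\ge1-\delta$, the path satisfies (7) and (8). Fix such a path and any $\theta\in\Theta$. The pointers and the reset times $t_1<\dots<t_J$ are now constants.

Draw $u_1,\dots,u_N$ independently from $\theta$. Independently draw $z_i\sim\mu_{t_i+1}$ for $i\le J$, and fix the remaining $z_i$ arbitrarily. Expectations in this step refer to these draws.

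Consider an *ideal* simulation in which each failed search is replaced by a fresh draw from $\theta(\cdot\mid u(s_t,a_t)=s')$. Let $M'$ be the corresponding sum. There are at most $bT$ searches, and each fails with probability at most $e^{-2\Lambda}$. Since $|M|,|M'|\le HT$,
$$|\mathbb EM-\mathbb EM'|\le2HT\cdot bTe^{-2\Lambda}\le2H.$$

In the ideal simulation, $y_t$ is determined by three things: the latest reset state (or $s_0$), the maps $u_1,\dots,u_{c_t}$, and the fresh draws of earlier steps. The map selected at time $t$ for a fitting $s'$ is independent of all three. Its law is exactly $\theta(\cdot\mid u(s_t,a_t)=s')$. Hence, conditionally on $y_t$,
$$\phi_t(s')\sim\widetilde P_\theta(\cdot\mid y_t,\pi_t(y_t);s_t,a_t,s').\tag{9}$$
By induction, $y_t\sim\mu_t$ for every $t$. At a reset, this holds by the choice of $z_i$.

The first term of the $t$-th summand of $M'$ therefore has mean $\mu_{t+1}v_{t+1}$. If (9) held for all $s'$, equation (1) would give the second term mean $\mu_tP_tv_{t+1}$. The successors that do not fit have total probability $\rho_t$, so the error is at most $H\rho_t$. By Lemma A.1(ii),
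$$|\mathbb EM'-(V_\theta-V)|\le H\sum_t\rho_t.$$
Combining these estimates with (6)–(8) gives
$$|V_\theta-V|\le H\big(\sqrt{6TG}+4T/L+4\Lambda+2\big)\le H\big(\sqrt{6TG}+3G\big)\le6H\sqrt{TG}.$$
This proves (2).

**Proof of (3).** At most $m^2$ entries of the table $\widetilde P_\theta$ can be nonzero. Divide $[0,1]$ into $bT^2$ equal intervals, and group the models by the intervals containing their entries. There are at most $(bT^2)^{m^2}\le e^{2m^2\Lambda}$ groups.

Within a group, corresponding transition laws differ by at most $1/(2T^2)$ in total variation. The laws $\mu_t$ then differ by at most $1/(2T)$. By Lemma A.1(ii), the returns differ by at most $H$.

Apply Lemma A.2 to one model from each group. With probability at least $1-2e^{-\Lambda}$,
$$\sup_\theta|V_\theta-V|\le H\sqrt{T\Lambda(2m^2+1)/2}+H\le2Hm\sqrt{T\Lambda}.\qquad\square$$

### A.2 Proof of Theorem 4.2

A *cell* is a triple $(s,a,j)$ with $a$ an ordinary action and $j\in[b/2]$. For an assignment $\sigma$ of signs to cells, define a model as follows.

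- Draw a uniform $j$ and a uniform sign $\zeta$.
- Action $\star$ leads to $\oplus$ exactly when $\zeta=1$.
- An ordinary pair $(s,a)$ in layer $i$ leads to $(i+1,j,\sigma(s,a,j)\zeta)$.

This model is compatible for every $\sigma$.

Write $s_{t+1}=(t+1,j_t,\xi_t)$ and $c_t=(s_t,a_t,j_t)$. The observation reveals $\zeta=\sigma(c_t)\xi_t$ at time $t$. Therefore
$$V_\theta-V=\tfrac12\sum_c\sigma(c)D_c,\qquad D_c=\sum_{t\le T-2}\mathbf 1[c_t=c]\,\xi_t.$$
Taking $\sigma(c)=\pm\operatorname{sign}D_c$ shows that $W\ge\sum_c|D_c|$.

Since $K$ is even, cells in even layers are visited only at even times. The triples $(s_t,a_t,s_{t+1})$ for even $t$ are independent. For such a cell, $D_c$ is thus a sum of independent symmetric variables with values in $\{0,\pm1\}$.

Put $\lambda_c=\mathbb ED_c^2$. Each layer has $b^2k/2$ cells, and $m=b(Kb+2)(k+1)\le3Kb^2k$. Hence
$$\lambda_c\le\Big(\frac TK+1\Big)\frac2{b^2k}\le\frac{6T}m+\frac12,\qquad\sum_{c\text{ in even layers}}\lambda_c=\lfloor T/2\rfloor\ge\frac T4.$$
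Lemma A.3 now gives
$$\mathbb EW\ge\frac{T/4}{\sqrt{5/2+18T/m}}\ge\frac1{20}\min\{T,\sqrt{mT}\}.\qquad\square$$

*Remark.* Take cells to be pairs (layer, $j$) instead. Any two state-action pairs then have either disjoint supports, or identical laws and identical outcomes. Stability and monotonicity hold in both cases. The same calculation gives $\mathbb EW=\Omega(\min\{T,\sqrt{nT}\})$ for this restricted class.

### A.3 Proof of Theorem 4.3

**The MDP.** Let $j$ be a large even integer. A state is $(x_0,\dots,x_j,r)\in\{0,1\}^{j+2}$, and its reward is $r$. The initial state is zero. Let $\Sigma_0$ and $\Sigma_1$ be disjoint copies of $\mathbb F_2^{2j}$. The actions are:

- a *coin* for each element of $\Sigma_0\cup\Sigma_1$, which replaces $x_0$ by a fair bit;
- a *bet*, which replaces $r$ by a fair bit;
- the assignments $x_j\gets0$ and $x_j\gets1$;
- the assignments $x_{i-1}\gets x_i$ and $x_i\gets x_i+x_{i-1}$, for $1\le i\le j$.

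Bits are added modulo $2$. Every action other than the bet also sets $r$ to $0$. Thus $b=2$ and $m=\Theta(8^j)$.

**The policies.** For $\alpha\in\Sigma_0$ and $\beta\in\Sigma_1$, define routines recursively.

- Routine $\mathsf G_0$ plays coin $\alpha$ if $x_0=0$, and coin $\beta$ otherwise.
- Routine $\mathsf G_i$ plays $x_{i-1}\gets x_i$, runs $\mathsf G_{i-1}$ sixteen times, and then plays $x_i\gets x_i+x_{i-1}$.

Routine $\mathsf G_i$ takes a fixed number $\Theta(16^i)$ of steps and leaves $x_{i+1},\dots,x_j$ unchanged.

There is one round for each of the $16^j$ pairs $(\alpha,\beta)$. To open the round, the behavioural policy plays $x_j\gets0$ and the target policy plays $x_j\gets1$. Both then run $\mathsf G_j$ and bet $16^j$ times. One extra step at the end collects the last reward.

Hence $T=\Theta(256^j)$. Expected rewards at later steps do not depend on the current state, so $H=1$.

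**The models.** At each step, draw a fair bit $\zeta$ and an independent bit vector $B$ indexed by $\Sigma_0\cup\Sigma_1$. Coin $\sigma$ writes $\zeta+B_\sigma$, and the bet writes $\zeta+x_j$. This is compatible for any law of $B$. Observing a coin leaves the law of $B$ unchanged.

Let $F(q)=1-q^{16}$, and let $\psi$ be its fixed point in $[0,1]$. Since $F(1/2)>1/2$ and $F(0.88)<0.88$, we have $1/2<\psi<0.88$. It follows that
$$|F'(\psi)|=16(1-\psi)/\psi>2.18.$$

Put $\gamma=1/(j2^j)$. Call a sign matrix $Z\in\{\pm1\}^{\Sigma_0\times\Sigma_1}$ *admissible* if
$$A_\alpha(w):=-\gamma\sum_\beta Z_{\alpha\beta}(-1)^{\langle\beta,w\rangle}\in[-1,1]\quad\text{for all }\alpha\text{ and all }w\in\mathbb F_2^{2j}.$$
By Lemma A.2, a uniform $Z$ is admissible with probability at least $1-2\cdot16^je^{-j^2/2}$. This exceeds $1/2$ for large $j$.

For admissible $Z$, define the model $\theta(Z)$ by the following law of $B$.

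- With probability $2\psi-1$, let $B$ equal $0$ on $\Sigma_0$ and $1$ on $\Sigma_1$.
- Otherwise draw a uniform $w$ and put $B_\beta=\langle\beta,w\rangle$. Draw each $B_\alpha$ so that $\mathbb E[(-1)^{B_\alpha}\mid w]=A_\alpha(w)$.

Orthogonality of characters gives
$$q_0:=\Pr(B_\alpha\ne B_\beta)=(2\psi-1)+(2-2\psi)\frac{1+\gamma Z_{\alpha\beta}}2=\psi+(1-\psi)\gamma Z_{\alpha\beta}.$$

**Amplification.** Condition on the observed path and consider round $(\alpha,\beta)$. Put $q_i=F(q_{i-1})$. We claim the following, whatever the earlier counterfactual history.

- If the two worlds agree on $x_i$ before $\mathsf G_i$, they agree on it afterwards.
- If they disagree on $x_i$, they still disagree afterwards with probability $q_i$.

For $i=0$, agreeing worlds play the same coin, while disagreeing worlds play $\alpha$ and $\beta$. For $i>0$, the first assignment copies the agreement or disagreement into $x_{i-1}$. An agreement persists. A disagreement survives the sixteen calls with probability $q_{i-1}^{16}$, and in exactly that event the final addition cancels the disagreement in $x_i$. This proves the claim.

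The map $F$ is decreasing and $|F'(\psi)|>2.1$. So there is a constant $c_0>0$ with
$$|F(q)-\psi|\ge\min\{2.1|q-\psi|,\ c_0\}\quad\text{for all }q\in[0,1].$$
Since $2.1^j\gamma\to\infty$, we get $|q_j-\psi|\ge c_0$ for large $j$. Since $j$ is even, $q_j-\psi$ has the sign of $Z_{\alpha\beta}$. Writing $q^+$ and $q^-$ for the two possible values of $q_j$, we have $q^+-q^-\ge2c_0$.

**The returns.** Let $D_{\alpha\beta}$ be the sum of $1-2r$ over the observed bet outcomes of the round. The counterfactual outcomes are the complements of the observed ones if the worlds disagree on $x_j$, and equal to them otherwise. The counterfactual reward of the round is therefore its observed reward plus $q_jD_{\alpha\beta}$.

Take $Z_{\alpha\beta}=\operatorname{sign}D_{\alpha\beta}$, breaking ties at random. Then $Z$ is uniform and independent of the values $|D_{\alpha\beta}|$. If $Z$ is admissible, so is $-Z$, and
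$$W\ge V_{\theta(Z)}-V_{\theta(-Z)}=(q^+-q^-)\sum_{\alpha,\beta}|D_{\alpha\beta}|.$$
Lemma A.3 gives $\mathbb E|D_{\alpha\beta}|\ge4^j/2$, so $\mathbb EW\ge c_0\,64^j/2$. Finally, $T(m/T)^{2/5}=\Theta(64^j)$. $\square$

### A.4 Proof of Theorem 5.1

**Validity on every path.** Fix $\tau$ and $\theta$. For a block $w$ and a state $x$, let $G(x,w)$ be the sum $\sum_{t<L}X_t^\theta(h)$ computed along $w$, with the counterfactual process started at $x$. Put $g(w)=\max_x|G(x,w)|$.

Both $\pi$ and $\theta$ are independent of time, and each $X_t^\theta(h)$ is linear in the initial law. An observed block $w$ therefore contributes at most $g(w)$ in absolute value to $\sum_{t<T}X_t^\theta(h)$. Fewer than $L$ steps lie outside the blocks. By Lemma A.1,
$$|V_\theta-V|\le J\,\mathbb E_{\widehat Q}\,g+L\operatorname{sp}(h),\tag{10}$$
where $\widehat Q$ is the empirical law of the blocks.

Define another law $Q$ on blocks. Its first state has the same law as under $\widehat Q$. So does each action given the preceding prefix, with an arbitrary action after unseen prefixes. Its transitions follow $P$. The chain rule gives $\mathrm{KL}(\widehat Q\,\|\,Q)=\Delta_L$.

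Under $Q$, Lemmas A.1(i) and A.2 apply to each of the $2n$ variables $\pm G(x,\cdot)$. For $\lambda>0$, this gives
$$\mathbb E_Qe^{\lambda g}\le2n\exp(\lambda^2L\operatorname{sp}(h)^2/8).$$
The Donsker–Varadhan inequality states that $\lambda\,\mathbb E_{\widehat Q}\,g\le\mathrm{KL}(\widehat Q\|Q)+\ln\mathbb E_Qe^{\lambda g}$. Optimising over $\lambda$,
$$\mathbb E_{\widehat Q}\,g\le\operatorname{sp}(h)\sqrt{L(\Delta_L+\ln2n)/2}.$$
Substituting in (10) proves (5).

**Size on typical paths.** For each prefix $\omega$, place a uniform prior on the distributions over its $b_\omega\le b$ successors. For $N$ observations with counts $N_i$, the mixture probability of the observed sequence is
$$\binom{N+b_\omega-1}{b_\omega-1}^{-1}\frac{\prod_iN_i!}{N!}\ \ge\ (T+1)^{-(b-1)}\prod_i(N_i/N)^{N_i}.$$
Divide by the probability under $P$ and multiply over all prefixes. The result is a likelihood ratio with mean one.

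The number of prefixes is at most
$$n|\mathcal A|\sum_{i<L}(b|\mathcal A|)^i\le n(b|\mathcal A|)^L/(b-1).$$
By Markov's inequality, with probability at least $1-1/T$,
$$J\Delta_L\le n(b|\mathcal A|)^L\ln(T+1)+\ln T.$$
For the stated $L$ and $T$, with $C$ large enough, this gives $\Delta_L\le1$. We also have $L\le\varepsilon T/2$. Each of the two terms in the bracket of (5) is then at most $\varepsilon T/2$. $\square$

### A.5 Proof of Theorem 5.2

**The MDP.** A state consists of a phase $j\in\mathbb Z_\ell$ and an element of one of the disjoint sets
$$\mathcal X_0=\{(c,w,\lambda)\in\mathbb F_2^\ell\times\mathbb F_2^{2\ell}\times\mathbb F_2\},\qquad\mathcal X_1=\{(x,r)\in\mathbb F_2^{2\ell}\times\mathbb F_2\}.$$
Action $a\in\{0,1\}$ advances the phase and draws a uniform element of $\mathcal X_a$. The reward is $r$ on $\mathcal X_1$ and $0$ on $\mathcal X_0$. The initial state has phase $0$ and $(x,r)=(0,0)$.

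The behavioural policy always plays $0$, and the target policy always plays $1$. Equation (4) holds with $\bar r=1/2$ and $h$ equal to the reward, and $H=\operatorname{sp}(h)=1$.

**The models.** Take secrets $z^0,\dots,z^{\ell-1}\in\mathbb F_2^{\ell^2}$, and split $z^k$ into pieces $z^k_0,\dots,z^k_{\ell-1}\in\mathbb F_2^\ell$. For $0\le j<\ell$, let $Z_j$ be the $2\ell\times\ell$ matrix whose row $\ell+k-j$ is $z^k_j$ for $0\le k<\ell$. Its other rows are zero. Put $\operatorname{sh}(x)=(x_2,\dots,x_{2\ell},0)$.

For $\iota\in\{0,1\}$, the model $\theta_\iota$ draws a uniform $(c,w,\lambda)$. Action $0$ returns this triple. In phase $j$, action $1$ returns
$$\big(\operatorname{sh}(x)+Z_jc+w,\ \ x_1+\lambda+\iota\big),$$
where $x$ is taken to be $0$ for states in $\mathcal X_0$. This output is uniform because $(w,\lambda)$ is uniform. Hence $\theta_\iota$ is compatible.

Any pair whose support meets that of an observed pair has the same law and the same outcome as the observed pair. Stability and monotonicity therefore hold at all observed transitions.

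Let $(c_t,w_t,\lambda_t)$ be the triple observed in $s_{t+1}$. It determines the noise, so the counterfactual register $x^{(t)}$ is determined by the path. Unrolling the update gives
$$x^{(t)}_1=\sum_{i=1}^{\min(t,2\ell)}\big(Z_{(t-i)\bmod\ell}\,c_{t-i}\big)_i+p_t,\qquad p_t=\sum_{i=1}^{\min(t,2\ell)}(w_{t-i})_i.$$

Write $t=(q+1)\ell+k$ with $q\ge0$ and $0\le k<\ell$. If $t-i=q'\ell+j$, then $i=\ell+k-j+(q-q')\ell$. Row $i$ of $Z_j$ is therefore $z^k_j$ when $q'=q$, and zero otherwise. With $C_q=(c_{q\ell},\dots,c_{q\ell+\ell-1})$, we obtain
$$x_1^{(t)}=\langle z^k,C_q\rangle+p_t.\tag{11}$$

**The reduction.** Suppose we are given uniform vectors $C_q$, each with $\ell$ labels $y_{q,k}$. Either all labels are uniform, or $y_{q,k}=\langle z^k,C_q\rangle+\nu_{q,k}$ with independent secrets and noise of rate $\eta=\varepsilon/12$.

Build a path as follows. Read the $c_t$ from the $C_q$. Choose all $w_t$ and $\lambda_0,\dots,\lambda_{\ell-1}$ uniformly. For $t=(q+1)\ell+k$, put $\lambda_t=y_{q,k}+p_t$. Run the sound procedure, and accept if its interval has width at most $(1-\varepsilon)T$.

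If the labels are uniform, the path has exactly the behavioural law. We then accept with probability at least $2/3$.

Otherwise, (11) shows that the counterfactual reward at time $t+1$ under $\theta_\iota$ is the bit $\nu_{q,k}+\iota$, for $\ell\le t\le T-2$. Let $E$ count the ones among these noise bits. Then
$$V_{\theta_1}-V_{\theta_0}\ge T-2(\ell+1)-2E.$$
We have $2(\ell+1)\le\varepsilon T/2$. By Markov's inequality, $E<3\eta T=\varepsilon T/4$ with probability at least $2/3$. In that event the difference exceeds $(1-\varepsilon)T$, and soundness forces rejection. We therefore accept with probability at most $1/3$.

It remains to pass from $\ell$ secrets to one. Choose $k$ uniformly and place the challenge labels in column $k$. Fill the earlier columns using our own secrets and noise, and the later columns with uniform bits. The differences between consecutive hybrids telescope, so the advantage is at least $1/(3\ell)$. $\square$

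### A.6 Lemmas

**Lemma A.1.** *For every $\theta\in\Theta$:*

1. *Given $\mathcal F_t$, the variable $X_t^\theta(f)$ has mean zero and lies in an interval of length $\operatorname{sp}(f)$. In particular, $|X_t^\theta(f)|\le\operatorname{sp}(f)$. This also holds if the counterfactual process starts from any fixed state.*
2. $V_\theta-V=\sum_{t<T}X_t^\theta(v_{t+1})$.
3. *If (4) holds, then $|V_\theta-V-\sum_{t<T}X_t^\theta(h)|\le\operatorname{sp}(h)$.*

*Proof.* (i) The law $\mu_t$ is $\mathcal F_t$-measurable, and (1) gives $\mathbb E[\mu_{t+1}\mid\mathcal F_t]=\mu_tP_t$. Also $\mu_{t+1}f\in[\min f,\max f]$.

(ii) Put $r_t(x)=R(x,\pi_t(x))$. Then $v_t=r_t+P_tv_{t+1}$ and $v_T=0$. Hence
$$X_t^\theta(v_{t+1})=\mu_{t+1}v_{t+1}-\mu_tv_t+\mu_tr_t,$$
and the sum telescopes.

(iii) The same calculation with (4) gives
$$V_\theta=T\bar r+h(s_0)-\mu_Th+\sum_{t<T}X_t^\theta(h).$$
Likewise $V=T\bar r+h(s_0)-\bar\mu_Th$, where $\bar\mu_T$ is the interventional law at time $T$. Subtract the two. $\square$

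**Lemma A.2 (Azuma–Hoeffding).** *Let $M$ be a sum of $T$ martingale differences. Suppose that, given the past, each lies in an interval of length $H$. Then*
$$\mathbb Ee^{\lambda M}\le e^{\lambda^2TH^2/8},\qquad\Pr(|M|\ge x)\le2e^{-2x^2/(TH^2)}.$$

**Lemma A.3.** *Let $D$ be a sum of independent symmetric variables with values in $\{0,\pm1\}$, and let $\lambda=\mathbb ED^2$. Then $\mathbb E|D|\ge\lambda/\sqrt{1+3\lambda}$.*

*Proof.* Expanding the fourth power gives $\mathbb ED^4\le\lambda+3\lambda^2$. Hölder's inequality gives $(\mathbb ED^2)^3\le(\mathbb E|D|)^2\,\mathbb ED^4$. Combining the two proves the claim. $\square$
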